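# Modular or PSPACE-Complete: Classifying Inference for Discrete Probabilistic Programs with Functions and Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Functions let a short probabilistic program describe an exponentially large model. They make inference PSPACE-hard, but they also let an inference engine analyze a piece of code once and reuse the result. We determine which effect prevails, for every finite library of rational primitives over finite types, in a language with non-recursive functions, arbitrary priors and noisy observations. If the library passes an explicit finite test, every function has a linear-size summary, and programs compile in randomized polynomial time to exact, subtraction-free arithmetic circuits. Otherwise inference is PSPACE-complete, even when the posterior is promised to be at most 1/3 or at least 2/3.

We then classify languages whose observations are restricted or absent, for programs with arbitrary priors, a fixed result type and no user-defined functions. For every library, either exact inference is #P-hard, or programs compile in polynomial time to free binary decision diagrams with signed weights. So in this setting, unless FP = #P, knowledge compilation captures every tractable library.

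## 1 Introduction

The designer of a probabilistic programming language chooses which operations to offer, and this choice determines what inference can cost. Holtzen, Van den Broeck and Millstein [13] designed Dice, a discrete language with functions and first-class observations. Dice compiles each function once to binary decision diagrams (BDDs) and answers queries by weighted model counting (WMC).

They showed that functions make Dice inference PSPACE-hard and left tighter bounds open. They also asked when inference is guaranteed to be fast, and named two sources of tractability. One is independence in the dependency graph. The other is *local structure*, meaning special properties of the operations themselves.

This paper studies local structure. We fix a *library* of primitives and let programs connect them arbitrarily, with no bound on treewidth, call depth or the number of arguments of a function. A primitive may be random, return several correlated values and contain observations. We make the following contributions:

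- **A dichotomy for programs with functions** (Section 4). With arbitrary priors and noisy observations, a finite test on the library decides whether inference can be done modularly in randomized polynomial time or is PSPACE-complete. The algorithm's running time does not depend on how unlikely the observations are.

- **Tight hardness** (Section 5). Every library that fails the test is PSPACE-hard even to approximate. A single soft constraint between two bits is enough. The matching upper bound also shows that exact inference in core Dice with rational biases is PSPACE-complete.

- **Completeness of knowledge compilation** (Section 6). Restricting observations makes more libraries tractable. For function-free programs with arbitrary priors and a fixed result type, every library that is not #P-hard compiles efficiently to WMC on a BDD. We allow the BDD to be unordered and its auxiliary weights to be negative.

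Throughout, the exponents of polynomial bounds may depend on the library. All proofs are in the appendices.

## 2 An Overview

### 2.1 A Library That Scales

Let a packet consist of a *mode* bit and a *payload* bit. Consider two primitives:

```
noise(p):    keep the mode; flip the payload with probability 0.1
route(p,q):  observe that p and q have the same mode;
             return (p,q) in mode 0 and (q,p) in mode 1
```

Programs over this library describe switching networks of arbitrary treewidth, and nested functions make the networks exponentially large. However, all packets in a connected network share one mode. Once we branch on it, each `route` splits into two independent wires, and the network becomes a forest. A forest with $k$ external wires contracts to $O(k)$ tables. So each function has a small summary, although its shape depends on the mode. We show that every library that passes our test behaves this way, with a bounded number of nested modes.

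### 2.2 A Library That Does Not

Now add a primitive that observes that two payloads agree. Together with `noise` it gives a soft constraint between two bits. Nested functions can repeat this constraint exponentially often. With suitable multiplicities, the posterior concentrates on the evaluation of a quantified Boolean formula.

### 2.3 Restricting Observations

Conjunction fails our test. Yet in a program that uses only conjunctions and observes nothing, the result is a conjunction of samples, and its probability is a product. Parity is easy for a similar reason. Random choice between two bits is easy because expectations propagate linearly. Section 6 covers these cases and all others like them.

## 3 The Language

### 3.1 Syntax

Fix finitely many *types*, each a finite nonempty set, and let $d$ be the largest size. A *kernel* $K(x;y)$ is an array indexed by the values of some input wires and some output wires. Either list may be empty. A *library* $\Gamma$ is a finite set of kernels, called *primitives*, with nonnegative rational entries and $\sum_y K(x;y)\le 1$. Missing mass is the probability that an internal observation fails.

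```
stmt ::= let x = sample(π)  |  observe u(x)
       | let (y1,...,yl) = g(x1,...,xk)
func ::= fun f(x1,...,xk) { stmt; ...; stmt; return (y1,...,yl) }
```

Here $\pi$ is any rational distribution on a type, $u$ is any rational *likelihood* from a type to $[0,1]$, and $g$ is a primitive or an earlier function. A program is a list of functions whose last member has no arguments and returns one variable.

A likelihood amounts to observing $x\ne a$ with probability $1-u(a)$, for each $a$. The cipher example of [13] uses a randomly skipped observation of this kind. Conditionals are available only through the library.

### 3.2 Semantics

Each statement contributes a factor $\pi(x)$, $u(x)$ or $[\![g]\!](x;y)$. The kernel $[\![f]\!](x;y)$ sums the product of these factors over all assignments to local variables that return $y$. For a program $p$, the *accepting probability* is $\sum_v[\![p]\!](v)$. The *posterior* is $[\![p]\!](v)$ divided by it, or zero if it vanishes.

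Let $\mathcal K$ be the set of positive rational multiples of kernels $[\![f]\!]$. It is closed under composition, nonnegative rational unary weights, summing out a wire, and *pinning* a wire to a value.

### 3.3 Factorization

For an array $K$, with one vector of variables $w_i$ per wire, put
$$F_K=\sum_x K(x)\prod_i w_i(x_i).$$
Let $K_{ij}$ be the matrix of coefficients of $w_i(a)w_j(b)$. Its entries are polynomials in the other variables. Call $K$ *irreducible* if it is not a tensor product over a nontrivial partition of its wires. The *projection* of $K$ on a wire is the set of values the wire takes in the support of $K$.

**Lemma 3.1.** *A nonzero array factors into irreducible arrays, uniquely up to scalars. Wires $i,j$ lie in different factors exactly when $K_{ij}$ has rank one.*

Factors can be obtained by pinning. If $K$ splits over $(x_1,x_2)$ and $K(p_1,p_2)\neq0$, then
$$K(x_1,x_2)=K(x_1,p_2)\,K(p_1,x_2)/K(p_1,p_2).\tag{1}$$

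A matrix is *block-rank-one* if every $2\times2$ submatrix with at least three nonzero entries is singular. Equivalently, its support is a union of rectangles with disjoint rows and disjoint columns, and it has rank one on each.

## 4 Modular Inference

### 4.1 The Dichotomy

A *domain* is a nonempty subset of a type. A *piece* of $\Gamma$ is an irreducible factor of a nonzero kernel obtained from a primitive by restricting each wire to a domain.

**Definition 4.1.** A *block system* declares some domains *divisible* and partitions each of them into at least two *classes*, so that every piece $K$ satisfies:

> **(B)** Let $x,y$ be distinct wires of $K$, each of which is an input or has a divisible projection. Then both projections are divisible, and there is a bijection between their classes that every point in the support of $K$ respects.

There are finitely many pieces and partitions, so the existence of a block system is decidable. In Section 2.1 the divisible domains are those containing both modes, and the classes are the modes.

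**Theorem 4.2 (Dichotomy).** *Fix a library $\Gamma$ and consider the programs of Section 3.*

1. *If $\Gamma$ has a block system, a randomized polynomial-time algorithm outputs, with high probability, a circuit over $+,\times,\div$ and nonnegative rationals that computes $[\![p]\!](v)$ exactly. The posterior and the accepting probability can be computed, in floating point, to relative error $2^{-b}$ in randomized time polynomial in $|p|$ and $b$.*
2. *Otherwise, deciding whether a posterior exceeds a given rational threshold is PSPACE-complete. It remains PSPACE-hard when the posterior is promised to be at most $1/3$ or at least $2/3$.*

When the only type is Boolean, there are two possible block systems. A library is then on the first side exactly when one of the following holds:

- every irreducible factor of every primitive has at most one input; or
- every irreducible factor with at least two wires is supported on two complementary assignments.

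### 4.2 Networks

A *network* is an acyclic arrangement of kernels, called *gates*, together with a scalar. Each wire has a domain and may be read many times. It is either an *input port* or is produced by exactly one gate. Some wires are *output ports*. The kernel of the network sums over its internal wires.

A network is *reduced* if each gate, restricted to the domains, is irreducible and has those domains as its projections. A wire read twice by a gate counts as two wires of that gate. Repeatedly shrinking domains and factoring gates either reduces a network or shows that its kernel is zero.

**Lemma 4.3 (Common Mode).** *Take a connected reduced network whose gates satisfy (B). Let $J$ be a nonempty set consisting of all gates with two or more inputs and possibly some one-input gates that read a divisible domain. Call a wire* core *if a directed path leads from it into $J$.*

*Then every input port is core. All core domains are divisible, with the same number $m$ of classes. The classes can be numbered so that, in every assignment of nonzero weight, all core wires lie in classes with the same number.*

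A *link* is the support of a member of $\mathcal K$ with two inputs and no outputs.

**Proposition 4.4.** *$\Gamma$ has a block system if and only if every member of $\mathcal K$ with two inputs and no outputs is block-rank-one. In that case there is a* canonical *block system with these properties:*

- *Every irreducible member of $\mathcal K$ satisfies (B).*
- *Each partition, viewed as an equivalence relation, is a link.*
- *If a link is an equivalence relation on $R$ with at least two classes, then $R$ is divisible and the link refines its partition.*

### 4.3 Summarizing Functions

Fix the canonical block system. We define summaries and boxes together, with all gates in $\mathcal K$.

- A *box* is a gate with at least one input, given as a sum of at least two summaries, its *alternatives*. For each input, the alternatives confine it to distinct classes of some link that is an equivalence relation.
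- A *summary* is a network in which each component is either a tree of explicit tables with at most one input each, or a single box. The wires of such a box are ports, except that its only input may instead be produced by a table with no inputs.

A *junction* is a box or a table with two or more inputs. The procedure **Summarize** takes a network of tables and boxes:

1. Reduce the network. Delete zero alternatives, and replace a box that has one alternative by that alternative.
2. A component with no junction is a rooted tree. Sum out its port-free subtrees and merge its unbranched chains.
3. For any other component, apply Lemma 4.3 with $J$ its set of junctions. For $j=1,\dots,m$, restrict every core wire to class $j$ and summarize recursively. Form a box from the nonzero results, or use the result directly if there is only one. If the component has no input port, give the box a *selector* input with one value per alternative, produced by an all-ones table.
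4. Evaluate components without ports and multiply them into the scalar.

**Lemma 4.5.** *Process the functions of a program in order. In each body, replace calls by summaries and run Summarize. This takes randomized polynomial time. With high probability, each function with $k$ arguments and results receives a correct summary of size $O(k+1)$, whose entries are nodes of one subtraction-free circuit.*

## 5 Computational Hardness

**Theorem 5.1.** *If $\Gamma$ has no block system, it is PSPACE-hard to distinguish posteriors at least $2/3$ from posteriors at most $1/3$.*

The reduction in [13] evaluates a formula with deterministic logic gates. Our library may contain no such gates, so the observations must do the computing. Observations also act backwards on the values they read. We control this effect by making each stage much weaker than the preceding one.

**Theorem 5.2.** *Comparing a posterior with a rational threshold is in PSPACE, for every library and for core Dice with rational biases.*

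## 6 When Observations Are Restricted

A *flat* program has no user-defined functions and no `observe` statements. It can observe only what its primitives observe, which may be nothing. Its priors remain arbitrary, and it returns a tuple with a fixed list of types $Q$.

In this section a primitive's table may also depend polynomially, with rational coefficients, on rational *biases* in $[0,1]$ chosen at each call. This covers families such as noisy-OR. A BDD is *free* if each path reads each variable at most once, in any order.

**Theorem 6.1 (Completeness of Compilation).** *For every such library and every $Q$, at least one of the following holds.*

1. *There is a deterministic polynomial-time compiler with the following behavior. Given a value $v$ and a flat program with its priors unspecified, it outputs a free BDD over the flips encoding the samples and some auxiliary variables. It also outputs rational, possibly negative, weights for the auxiliary variables. For every choice of priors, the weighted model count is $[\![p]\!](v)$.*
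2. *Computing $[\![p]\!](v)$ for flat programs is #P-hard under polynomial-time Turing reductions.*

The idea is that a program can simulate observations without making any. Passing a value through a chain of primitives multiplies its influence on the result by factors that depend on the other arguments. These factors behave like signed likelihoods. Either they encode a hard counting problem, or they have small representations from which the query can be assembled. Unlike Theorem 4.2, this proof gives no procedure for deciding which case holds.

## 7 Related Work

*Probabilistic programs.* Peterseim and Lopuhaä-Zwakenberg [17] give polynomial-time inference with functions when bodies have bounded treewidth and the accepting probability is at least inverse exponential. They allow all Boolean operations. We restrict the operations and need neither assumption. Cozman and Mauá [9] study Bayesian networks specified in particular logical fragments.

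*Counting constraint satisfaction.* Block-rank-one matrices come from Bulatov and Grohe [4] and underlie the dichotomies of [3, 5, 10]. Those results concern explicit instances in which any variables may be identified. They do not classify programs, where outputs are fresh. For example, a noisy channel is hard as a constraint and tractable as a primitive. With free unary weights, approximate counting on explicit instances has a region whose complexity is tied to counting bipartite independent sets [7]. Theorem 4.2 shows that with functions this region becomes PSPACE-complete.

*Knowledge compilation.* Chavira and Darwiche [6] exploit local structure by compilation. Closest to Theorem 6.1 is the classification of compilable constraint languages by Berkholz, Mengel and Wilhelm [2], whose blockwise decompositions resemble our boxes. They treat explicit conjunctions of relations, without random primitives, restricted queries or functions.

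*Hierarchical descriptions.* Lengauer and Wagner [15] showed that easy graph problems can become PSPACE-complete on hierarchical input, and Marathe et al. [16] studied hierarchical satisfiability. Our geometrically decreasing weights follow the reduction from monotone circuits to maximum flow in [11].

*Techniques.* Appendix C uses the generator of Shpilka and Volkovich [20], the Gröbner argument of Sam and Snowden [19], and the minimal-rank method for matrix semigroups [18].

## 8 Conclusion

With functions, arbitrary priors and noisy observations, every finite library either supports efficient modular inference or is as hard as all of Dice. For flat programs with arbitrary priors and a fixed result type, every library is either #P-hard or compilable to signed WMC on free BDDs. We do not know whether the first algorithm can be derandomized, whether negative weights are needed in the second, or whether the second classification is decidable.

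## A Proofs for Modular Inference

### A.1 Lemma 3.1

The polynomial $F_K$ is homogeneous of degree one in each $w_i$. Its factors are therefore homogeneous in each $w_i$, and each wire occurs in exactly one irreducible factor. So polynomial and tensor factorizations correspond.

If $i,j$ lie in different factors, then $K_{ij}$ has rank one. Conversely, by Gauss's lemma, a rank-one polynomial matrix is a polynomial column times a polynomial row. This splits $F_K$ into a factor containing $w_i$ and one containing $w_j$. ∎

### A.2 Lemma 4.3

A non-core wire is read only by one-input gates outside $J$, whose outputs are non-core. Its descendants thus form a tree that meets the rest of the network only at the wire's producer. If an input port were non-core, this tree would be the whole network, contradicting $J\ne\emptyset$. Deleting all such trees leaves the core wires connected through gates.

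Inputs of gates in $J$ are divisible, by (B) or by hypothesis. Every other core wire is an input of a gate with a core output. It is divisible by (B) and backward induction. Hence (B) gives a bijection between the classes of any two core wires at a common gate. Transport one numbering along a spanning tree of the core wires. ∎

### A.3 Proposition 4.4

**From a block system to block-rank-one.** Inline a function with two inputs and no outputs. Restrict each input to two values, and reduce the network. Each gate is now a piece or has only one wire, so it satisfies (B).

If the inputs lie in different components, the matrix has rank at most one. Otherwise their component is not a rooted tree, so it contains a gate with several inputs. By Lemma 4.3 the two inputs determine each other, and at most two entries are nonzero.

**Constructing the canonical system.** Now assume the block-rank-one condition. Every link is then a disjoint union of rectangles. Since entries are nonnegative, links are closed under transposition, composition and restriction to domains.

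If two links $E_1,E_2$ are equivalence relations on $R$, then $E_1E_2$ is a reflexive disjoint union of rectangles. So it is an equivalence relation, and it contains both.

Call such a link *proper* if it has at least two classes. If $E_1,E_2$ are proper, so is $E_1E_2$. Otherwise every $E_1$-class meets every $E_2$-class. Choose distinct classes $C,C'$ of $E_1$ and $D,D'$ of $E_2$, and points
$$a\in C\cap D',\qquad b\in C\cap D,\qquad c\in C'\cap D.$$
Restrict both relations to $\{a,b,c\}$. Their composition contains $(a,c)$ but not $(c,a)$, contradicting the previous paragraph.

Declare $R$ divisible if it has a proper link, and partition it by the coarsest one, $\approx_R$. This gives the last two properties.

**Links match classes.** Let $\rho\subsetneq R\times R'$ be a link with projections $R$ and $R'$. Then $\rho\rho^T$ and $\rho^T\rho$ are proper, so they refine $\approx_R$ and $\approx_{R'}$. The link $\rho\circ{\approx_{R'}}\circ\rho^T$ is therefore proper, with as many classes as $\approx_{R'}$. It refines $\approx_R$, so $R$ has at most as many classes as $R'$. By symmetry the numbers agree, and this link equals $\approx_R$. Thus $\rho$ respects a bijection of classes.

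**Property (B).** Let $K\in\mathcal K$ be irreducible and let $x,y$ be as in (B). If $x$ is an input, set $x'=x$. Otherwise add an input $x'$ and multiply by a kernel on $(x,x')$ whose support is $\approx$ on the projection of $x$. Treat $y$ likewise, and call the result $K'$.

The wires $x,x'$ lie in one factor of $K'$, as do $y,y'$. Summing out the new inputs gives $K$ times positive unary weights, so all wires of $K$ lie in one factor. Hence $K'$ is irreducible.

By Lemma 3.1, $K'_{x'y'}$ has rank at least two. Substitute positive rationals that preserve its rank. The result lies in $\mathcal K$, so its support is a link with at least two rectangles. This link contains the $(x,y)$-support of $K$ and has the same projections. The preceding step gives (B). ∎

### A.4 Lemma 4.5 and Theorem 4.2(1)

Pass each returned variable through an identity table, so that output ports are distinct, unread wires. The polynomial $F$ of a summary can be evaluated without subtraction, by passing messages in trees and adding alternatives in boxes. This also yields projections and support points, since positivity of a subtraction-free expression is easy to track.

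**Reduction.** By Lemma 3.1, we can factor a gate by testing whether the $2\times2$ minors of each $K_{ij}$ vanish identically. Keeping numerators and denominators separately makes these identity tests for integer arithmetic circuits, which are in coRP [1, 14]. This is the only use of randomness. We repeat each test until its error is negligible.

Gates are split by (1). All inputs of a box with two nonzero alternatives lie in one factor, because each input determines the alternative. That factor is again a box, obtained by pinning the other outputs inside the alternatives. For the remaining part we pin the inputs, which selects one alternative. We insert a copy of that alternative, with one-wire tables to do the pinning.

A box of size $s$ splits at most $s$ times, since each split removes an output. It is unwrapped at most once. The inserted boxes have smaller nesting depth. So reduction takes polynomial time when the nesting depth is bounded.

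**Correctness.** All operations preserve the kernel and keep gates in $\mathcal K$. After reduction, every input of a box carries a proper link and so is divisible. Lemma 4.3 therefore applies, and the component's kernel is the sum of its $m$ restrictions. Input ports are core, so the new box meets the definition.

For a selector $x'$, take a core wire $x$ and a kernel $\beta(x,x')$ supported on $\approx$. Restrict $x'$ to one representative $a_j$ per class, and weight each $x$ in class $j$ by $1/\beta(x,a_j)$. This realizes the new box in $\mathcal K$. Equality on the representatives is a link, as required.

**Depth.** Define a *potential* as follows:

- For a table with several inputs, it is the largest size of an input domain, minus one.
- For a box with $r$ alternatives, it is $r-1$ plus the largest potential of an alternative.
- For a network, it is the largest potential of a junction, or zero if there is none.

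Reduction does not increase the potential. A reduced network of potential zero has no junction.

Branching into $m$ classes lowers the potential of every junction by at least $m-1$. Indeed, each input of a table loses at least $m-1$ values. A box loses at least $m-1$ alternatives, because its alternatives refine $\approx$.

By induction, the output of Summarize has potential at most that of its input. Primitives have potential at most $d-1$. Thus recursion depth and nesting depth are at most $d-1$ for every function, whatever the call depth.

**Size.** A contracted tree with $k$ ports has $O(k)$ tables of bounded arity. Every box in the output is newly built from at most $d$ recursive outputs, and it adds at most one selector. Components have disjoint, nonempty sets of ports. Since the depth is bounded, the summary has size $O(k+1)$. Each body therefore becomes a network of size linear in its text, and the total time is polynomial. This proves Lemma 4.5.

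**Precision.** Evaluating the last summary gives the circuit in Theorem 4.2(1). If it has $s$ gates, evaluate it with mantissas of $s+b+O(1)$ bits. Exponents need only polynomially many bits. Each of $+,\times,\div$ at most doubles the largest error in the logarithm and adds one rounding error. The final relative error is at most $2^{-b}$. ∎

## B Proofs of the Complexity Bounds

### B.1 Theorem 5.1

By Proposition 4.4, some fixed function yields a nonsingular nonnegative $2\times2$ matrix $M$ with at least three nonzero entries. Name its row values $0,1$. Two calls that share a uniformly sampled column value give a multiple of $N=MM^T$. This matrix has positive entries and positive determinant.

Likelihoods rescale its rows and columns to a constant multiple of
$$\gamma^{[x>x']},\qquad \gamma=\frac{N_{01}N_{10}}{N_{00}N_{11}}\in(0,1).$$
We call this a *penalty* $[x>x']$. A chain of $k$ functions, each calling its predecessor twice, applies the penalty $2^k$ times. Constants are samples from point masses, so the penalties $y=[y>0]$ and $1-y=[1>y]$ are also available.

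To simulate a gate on bits $a,b$, sample $y$ uniformly and apply a multiple of
$$E_\vee=2[a>y]+2[b>y]+y,\qquad E_\wedge=2[y>a]+2[y>b]+(1-y).$$
Both take values in $[0,4]$. For fixed $a,b$, the wrong value of $y$ costs at least one more than the right value.

Take a quantified formula with $n$ variables whose matrix is in negation normal form, with $s\ge1$ binary gates. The function $\mathrm{eval}_n$ receives each variable and its negation and simulates the matrix. Give its gates *levels* $1,\dots,s$ in topological order. The function $\mathrm{eval}_{i-1}$ calls $\mathrm{eval}_i$ twice, appending $(0,1)$ and then $(1,0)$ to its arguments. It combines the results by the gate for quantifier $i$, at level $s+n-i+1$. The main function is $\mathrm{eval}_0$.

There are $L=s+n$ levels. Let $G$ be the least power of two that is at least $(s+1)2^n$. It bounds the number of gates executed. Let $c$ be the least power of two with $2^G\gamma^{c/2}\le1/2$. Apply the penalties at level $\ell$ with multiplicity
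$$m_\ell=c\,(8G)^{L-\ell}.$$
These are powers of two with polynomially many bits, so the program has polynomial size.

The posterior of an assignment to all executed gates is proportional to $\gamma^E$, where $E$ is its total penalty. Compare an incorrect assignment with the correct one, and let $\ell$ be the lowest level at which they differ.

- Lower levels have equal cost.
- Gates at level $\ell$ have correct inputs, so this level costs at least $m_\ell$ more.
- Higher levels save at most $4Gm_{\ell+1}=m_\ell/2$.

So the incorrect assignment costs at least $c/2$ more. All incorrect assignments together have relative weight at most $2^G\gamma^{c/2}\le1/2$. The program returns the formula's truth value with posterior at least $2/3$. ∎

### B.2 Theorem 5.2

Let $q$ be a common denominator of the numbers in the program and library. Let $t_f\le2^{O(|p|)}$ count the samples, observations and primitive calls in the inlined body of $f$. Then $N_f=q^{t_f}[\![f]\!]$ has integer entries at most $q^{t_f}$.

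To compute an entry of $N_f$ modulo a prime of polynomial length, enumerate the outcomes of the samples and calls in the body. Multiply their contributions, computing those of calls recursively. This uses polynomial space. The same procedure works in Dice, where an untaken branch contributes its power of $q$.

The threshold question compares two nonnegative integer combinations of entries of $N_p$. They have exponentially many bits, so they are determined by their residues modulo exponentially many primes of polynomial length. Conversion from Chinese remainder representation to binary takes logarithmic space [8]. Run it on this list of residues, recomputing each residue on demand, and compare the results. ∎

## C Proof of Theorem 6.1

### C.1 A Stronger Statement

Let $\mathbb F$ be the field of algebraic numbers. In this appendix, a *circuit* $c:A\to B$ is a flat body with arguments $A$ and results $B$. Its priors may be arbitrary vectors over $\mathbb F$, and its biases arbitrary elements of $\mathbb F$.

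An *observable* is an $\mathbb F$-valued function of a list of wires. Its *pullback* is
$$c^*f(x)=\sum_y[\![c]\!](x;y)f(y).$$
Scaling, pinning, identifying wires, adding unused wires and weighted summation are all pullbacks.

A *family* $\mathcal W$ is a set of observables that contains $1$ and is closed under tensor products and pullbacks. A *$\mathcal W$-circuit* may also multiply by members of $\mathcal W$ applied to its variables. Let $N_{\mathcal W}(h)$ be the linear span of the pullbacks of $h$ along $\mathcal W$-circuits. A subscript such as $N_T$ selects the observables on the wire list $T$.

A *decomposition* represents an observable $f$ by a tree with constant leaves, decisions on wires, and products over disjoint sets of wires. It lets us evaluate $F_f$ in polynomial time.

- The pair $(\mathcal W,h)$ is *hard* if evaluating $c^*h$ is #P-hard for argument-free circuits that use some fixed finite subset of $\mathcal W$ and some fixed number field.
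- The pair is *easy* if, for every number field, there is a polynomial-time algorithm for the following task. Given a circuit $c$ and a decomposition of some $\lambda\in\mathcal W$, both over that field, output decompositions over a fixed extension that sum to $c^*(h\otimes\lambda)$.

Let $E(\mathcal W)$ be the set of easy $h$. It is closed under linear combinations and pullbacks along $\mathcal W$-circuits. Also, if $f\in N_{\mathcal W}(h)$ and $(\mathcal W,f)$ is hard, then so is $(\mathcal W,h)$.

**Proposition C.1.** *Every pair $(\mathcal W,h)$ is hard or easy.*

*Proof of Theorem 6.1 from Proposition C.1.* Take $\mathcal W=\{c^*1\}$, and let $h$ range over the indicators of values of $Q$.

Suppose one pair is hard. Replace members of $\mathcal W$ by their circuits. Write each bias and prior entry as $\sum_j\omega_j\xi_j$, where the $\xi_j$ are rational and $(\omega_j)$ is a fixed basis of the number field. Replace it by $t_0/2+\sum_jt_j\xi_j$. The circuit's value becomes a polynomial in a fixed number of variables, of degree linear in the circuit's size. On a small rational grid around $(1,0,\dots,0)$, all entries lie in $(0,1)$, so normalizing the priors gives legal programs. Interpolate, and evaluate at $(0,\omega)$. This gives case 2.

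Suppose all pairs are easy. Treat the samples as arguments, and obtain a sum of decompositions. Running the children of each product one after another gives a read-once diagram of decisions and linear combinations. Replace each node by its coordinates in a basis of the number field over $\mathbb Q$ that contains $1$.

Implement a rational combination $\sum_{j\le r}\alpha_jv_j$ by fresh flips that choose $j$ uniformly, followed by a flip of bias $r\alpha_j$ leading to $v_j$ or to false. Implement a decision by the flips encoding that sample. The two weights of each variable sum to one, so unread variables do not affect the count. This gives case 1. ∎

### C.2 Key Lemmas

**Lemma C.2.** *Suppose $h\ne0$ and $(\mathcal W,h)$ is not hard. Given an oracle for $F_\lambda$, where $\lambda\in\mathcal W$ has $n$ wires, we can build a decomposition of $\lambda$ with polynomially many queries and field operations. It has $O(n+1)$ nodes, and its constants are products of $O(n+1)$ values of $\lambda$ and their inverses.*

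*Proof.* First, every two-wire member $M$ of $\mathcal W$ is block-rank-one. Otherwise, after restricting and scaling columns, its rows are $(\alpha,\beta)$ and $(1,1)$ with $\alpha\ne\beta$. Summing $M(x,y)M(x',y)$ with prior $(t,1)$ gives a symmetric matrix with off-diagonal entry $t\alpha+\beta$ and determinant $t(\alpha-\beta)^2$.

The equation $t(\alpha-\beta)^2=3(t\alpha+\beta)^2$ has a nonzero root. Take $3$ if $\alpha=0$, take $1/3$ if $\beta=0$, and take either root otherwise. At this root the matrix is a diagonal rescaling of $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, whose partition function on graphs is #P-hard [4]. Priors cancel the rescaling, and we feed $h$ constants at which it is nonzero. So the pair would be hard.

Now let $i,j$ lie in one irreducible factor of a nonzero $\lambda\in\mathcal W$. By Lemma 3.1, a generic specialization of $\lambda_{ij}$ has rank at least two. Its support therefore has at least two rectangles. Hence pinning one wire of a factor strictly shrinks the projection on every other wire of that factor.

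Alternately factoring by (1) and deciding one wire in each factor thus terminates within $d$ rounds. This gives the stated decomposition. To carry it out we need only pairwise supports and support points. These reduce to testing whether pinned versions of $\lambda$ vanish.

For that test, assign distinct integers to the pairs $(i,a)$, and let $L_{i,a}$ be the corresponding Lagrange polynomials. Let $G_b$ be the substitution
$$w_i(a)=\sum_{k\le b}z_kL_{i,a}(y_k).$$
We claim that $F_\lambda(G_b)\ne0$ if $\lambda\neq0$ and all its projections have size at most $b$. This is clear when there are no wires. Otherwise it suffices to treat one irreducible factor. Choose a wire $i$ and a value $a$ in its projection, and set $y_b$ to the integer for $(i,a)$. The coefficient of $z_b$ is the polynomial of the factor pinned at $x_i=a$, evaluated at $G_{b-1}$. It is nonzero by induction.

Finally, $F_\lambda(G_d)$ has $2d$ variables and polynomial degree, so a polynomial-size grid tests whether it vanishes. ∎

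A collection $H$ of subspaces of observables, one per wire list, is *hereditary* if it is closed under permuting and pinning wires.

**Lemma C.3.** *Descending chains of hereditary collections stabilize. For each hereditary $H$ there is a $k$ such that $f\in H$ whenever every pinning of $f$ that leaves at most $k$ wires is in $H$.*

*Proof.* View assignments as words over the disjoint union of the types. The annihilator of $H$ consists of linear combinations of words. It is closed under inserting a fixed letter at a fixed position. Insertion preserves lexicographic order among words of equal length. So the leading words of the annihilator are upward closed in the subsequence order.

By Higman's lemma [12], ascending chains of such sets stabilize. Nested finite-dimensional spaces with the same leading words are equal. This proves the first claim.

For the second, let $H^{(k)}$ consist of the observables whose pinnings to at most $k$ wires lie in $H$. These form a descending chain of hereditary collections with intersection $H$. ∎

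### C.3 A Minimal Counterexample

Suppose Proposition C.1 fails. By Lemma C.3, choose a counterexample with $E=E(\mathcal W)$ minimal. For this $\mathcal W$, choose a counterexample $h$, on a wire list $Q$, with $N=N_{\mathcal W}(h)$ minimal. Every $f\in N\setminus E$ is also a counterexample, so
$$N_{\mathcal W}(f)=N\quad\text{for all }f\in N\setminus E.\tag2$$

For a $\mathcal W$-circuit $c:(Q,X)\to Q$, let $M_c(x)$ be its pullback on $N_Q$ with $X$ pinned to $x$. Composing circuits multiplies these operators, and they span an algebra $\mathcal A$.

Let $\rho$ be the action of $\mathcal A$ on $V=N_Q/(N_Q\cap E)$. By (2), $V$ is a simple module. By Burnside's theorem [18], $\rho(\mathcal A)=\operatorname{End}(V)$.

In the monoid of operators $\rho M_c(x)$, choose $s$ of minimal nonzero rank. The monoid spans $\operatorname{End}(V)$, so after multiplying by a member we may assume $\operatorname{tr}s\ne0$. Then $s^2\neq0$, and minimality gives $V=U\oplus\ker s$, where $U=\operatorname{im}s$. Using (2), replace $h$ by an element whose image $[h]$ in $V$ is a nonzero vector of $U$.

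**Multipliers.** For every $c$ there is a scalar function $\lambda_c$, its *multiplier*, such that
$$s\,\rho M_c(x)\,s=\lambda_c(x)A_c,\tag3$$
where $A_c$ is zero on $\ker s$ and an automorphism of $U$.

To see this, give the wires of $X$ arbitrary priors $w$. The left side becomes a multilinear function $\Phi(w)$ with values in the monoid. Each value is zero or invertible on $U$. Over an algebraically closed field, a linear space of such matrices has dimension at most one. So changing one prior at a time shows that $\Phi(w)$ and $\Phi(w')$ are proportional for generic $w,w'$, and hence for all $w,w'$. If $\Phi=0$, take $\lambda_c=0$ and $A_c=s$.

Let $\mathcal W'$ be the family generated by $\mathcal W$ and all multipliers.

**Coordinates.** Fix a wire list $T$. Consider the functionals $z\mapsto\ell(s[a^*z])$, for $\ell\in V^*$ and $\mathcal W$-circuits $a:Q\to T$. By (2), they span the dual of $N_T/(N_T\cap E)$. Choose a basis $\varphi_{T,j}$ among them, with dual vectors $n_{T,j}\in N_T$. Extend each $\varphi_{T,j}$ to all observables on $T$ so that it vanishes on $E_T$.

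Let $f$ be a pullback of $h$ along a $\mathcal W$-circuit, on wires $(T,X)$. Since $[h]\in\operatorname{im}s$, equation (3) gives
$$f(\cdot,x)\equiv\sum_j\mu_{T,j}(x)\,n_{T,j}\pmod E,\qquad \mu_{T,j}:=\big(x\mapsto\varphi_{T,j}(f(\cdot,x))\big)\in\mathcal W'.\tag4$$

### C.4 Multipliers Can Be Observed

**Lemma C.4.** *Fix finitely many multipliers. Given a list $\lambda_1,\dots,\lambda_n$ of them, we can in polynomial time write $h\otimes\lambda_1\otimes\dots\otimes\lambda_n$ as a linear combination of pullbacks of $h$. The circuits use a fixed finite subset of $\mathcal W$ and a fixed number field.*

*Proof.* Let $\mathcal J$ be the radical of $\mathcal A$, with $\mathcal J^m=0$. The quotient $\mathcal A/\mathcal J$ is a product of matrix algebras, one of which is $\operatorname{End}(V)$. Take the element that projects onto $U$ along $\ker s$ in this factor and is zero in the others. Lift it to an idempotent $e\in\mathcal A$. An element of $e\mathcal A$ or $\mathcal Ae$ lies in $\mathcal J$ if $\rho$ kills it.

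For a multiplier $\lambda$, compose its circuit on both sides with a circuit for $s$. This gives $M(x)$ with $\rho M(x)=\lambda(x)A$. Lift $A$ to $\tilde A\in e\mathcal Ae$. It is invertible in $e\mathcal Ae$, because it is invertible modulo a nilpotent ideal.

Let $\mathcal A(X)$ be the span of the functions $x\mapsto M_c(x)$. It is an algebra under pointwise multiplication, because $X$ can be copied. It contains $z(x)=\tilde A^{-1}M(x)e$, and $z(x)-\lambda(x)e\in\mathcal J$.

Choose a polynomial $P(t)$ congruent to $\alpha$ modulo $(t-\alpha)^m$ for each value $\alpha$ of $\lambda$. Evaluating in $e\mathcal Ae$ gives $P(z(x))=\lambda(x)e$. Thus $\mathcal A(X)$ contains
$$M'(x)=\lambda(x)\tilde A+(1-e)M(x)(1-e).$$
The difference $D=M'-M$ is a fixed linear combination of circuits. Its values lie in $\mathcal J$, since those of $\lambda\tilde A-eMe$, $eM(1-e)$ and $(1-e)Me$ do.

Now
$$e\prod_{i=1}^n\big(M_i(x_i)+D_i(x_i)\big)=\Big(\prod_i\lambda_i(x_i)\Big)\tilde A_1\cdots\tilde A_n.$$
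Terms on the left with $m$ or more factors $D_i$ vanish. The remaining terms expand into polynomially many circuits.

Since $[eh]=[h]\ne0$, equation (2) gives $C\in\mathcal A$ with $Ceh=h$. Multiply on the left by $C(\tilde A_1\cdots\tilde A_n)^{-1}$, written in a fixed basis of circuits, and apply both sides to $h$. ∎

Every member of $\mathcal W'$ is a pullback of a tensor product of multipliers and members of $\mathcal W$. All these factors can be applied at the end of a circuit. Lemma C.4 therefore shows that $N_{\mathcal W'}(h)=N$ and that $(\mathcal W',h)$ is not hard.

Since $E(\mathcal W')\subseteq E$, the pair is not easy either. By minimality,
$$E(\mathcal W')=E.\tag5$$
In particular, Lemma C.2 applies to $\mathcal W'$, and both $N$ and $E$ are closed under tensoring with members of $\mathcal W'$.

### C.5 A Normal Form

On each type, the unary members of $\mathcal W'$ span an algebra containing $1$. It therefore consists of all functions constant on the *cells* of some partition. Every member of $\mathcal W'$ depends only on the cells of its arguments, because its one-wire pinnings do. Both $N$ and $E$ are closed under tensoring with cell indicators.

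Choose a representative of each cell. Let $\Pi_i$ replace argument $i$ by its representative, and put $\Delta_i=1-\Pi_i$. These commuting operators preserve $N$ and $E$, since they are sums of pinnings tensored with cell indicators, or differences of such sums from the identity. Write $\Pi_T$ and $\Delta_T$ for their products over $T$.

Take $k$ from Lemma C.3 for $E$. For each wire list $T$ of length at most $k$, fix a projection $\kappa_T$ with kernel $E_T$. For $f$ on an ordered set of wires $A$, define
$$\mathsf Pf=\sum_{T\subseteq A,\ |T|\le k}\kappa_T\Delta_T\Pi_{A\setminus T}f.$$
This operator has three properties.

**(a)** $\mathsf Pf=0$ for $f\in E$. Indeed, each $\kappa_T$ is then applied to members of $E_T$.

**(b)** $\mathsf P(f\otimes\mu)=(\mathsf Pf)\otimes\mu$ for $\mu\in\mathcal W'$. Indeed, on the wires of $\mu$, each $\Delta_i$ kills $\mu$ and each $\Pi_i$ fixes it.

**(c)** $f-\mathsf Pf\in E$ for $f\in N+E$.

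To prove (c), we may assume that $f$ is a pullback of $h$. Expand $f=\sum_{T\subseteq A}\Delta_T\Pi_{A\setminus T}f$. For $|T|\le k$, applying $1-\kappa_T$ gives a sum of members of $E_T$ tensored with cell indicators, which lies in $E$.

For $|T|>k$, take any set $S$ of at most $k$ wires and choose $i\in T\setminus S$. By (4), every pinning of $\Delta_if$ to $S$ lies in $E$. Hence every pinning of $\Delta_Tf$ to $S$ does too. By the choice of $k$, we have $\Delta_Tf\in E$. This proves (c).

Finally, for a pullback $f$ of $h$, equation (4) gives
$$\mathsf Pf=\sum_{|T|\le k}\sum_j b_{T,j}\otimes\mu_{T,j},\qquad b_{T,j}=\kappa_T\Delta_Tn_{T,j}\in N+E.\tag6$$
This sum has polynomially many terms.

### C.6 The Contradiction

We show that $h$ is easy. Take a circuit $c$ and a decomposition of $\lambda\in\mathcal W$. Break $c^*$ into polynomially many steps $g_1^*,\dots,g_r^*$, each touching a bounded number of wires. A step is a primitive, a sample, a copy or a discard. Put $f_0=h\otimes\lambda$ and $f_t=g_t^*f_{t-1}$.

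We maintain (6) for $f_t$, with a decomposition of every $\mu_{T,j}$. For $t=0$ we use Lemma C.2, since $F_{f_0}$ can be evaluated.

For a later step, expand each $\mu_{T,j}$ over the cells of its touched wires, and move the cell indicators into $b_{T,j}$. Applying $g_t^*$ gives
$$g_t^*\mathsf Pf_{t-1}=\sum_i b_i\otimes\mu_i.\tag7$$
There are polynomially many terms. Each $b_i\in N+E$ has a bounded number of wires, and each $\mu_i\in\mathcal W'$ has a known decomposition.

By (c), the sum (7) differs from $f_t$ by a member of $E$. The functionals $\varphi_{T,j}$ kill $E$, so (7) lets us evaluate the polynomial of each new $\mu_{T,j}$. Lemma C.2 then rebuilds its decomposition. Bit lengths do not accumulate across steps. The values of $\mu_{T,j}$ are fixed linear combinations of values of $f_t$, which have polynomial length.

By (a), applying $\mathsf P$ to (7) gives $\mathsf Pf_t$. So by (b), the remainders are
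$$R_0:=f_0-\mathsf Pf_0=(h-\mathsf Ph)\otimes\lambda,$$
$$R_t:=g_t^*\mathsf Pf_{t-1}-\mathsf Pf_t=\sum_i(b_i-\mathsf Pb_i)\otimes\mu_i.$$
Telescoping gives
$$f_r=\mathsf Pf_r+\sum_{t=0}^r g_r^*\cdots g_{t+1}^*R_t.$$

The first term is a sum of decompositions by (6). By (c) and (5), each term of $R_t$ is a member of $E(\mathcal W')$ on a bounded number of wires, tensored with a decomposed member of $\mathcal W'$. Expand the first factor in a fixed basis. There are finitely many basis elements, and each has a polynomial-time algorithm by the definition of easy.

Polynomially many calls to these algorithms, on inputs of polynomial size, give decompositions summing to $f_r=c^*(h\otimes\lambda)$. So $h$ is easy, a contradiction. This proves Proposition C.1. ∎
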